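# Sharp almost sure rates of distributed least squares for stochastic large regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence theorem of Gan, Xie, Liu and Zhang for distributed least squares with infinitely many unknown parameters. For the same algorithm, we prove an almost sure error bound that holds simultaneously for all times and all truncation dimensions. It needs only bounded conditional noise variances. It covers unbalanced networks, as well as balanced networks that depend on the data or are rarely connected. The logarithm of the regressor energy in the earlier bound is replaced by the logarithm of a condition number, and the noise growth assumption is removed. Under persistent excitation and mild moment conditions, the stochastic error in dimension $p_t$ falls from $O(p_t\log t/t)$ to $O((p_t+\log\log t)/t)$. For geometrically decaying parameters this gives the rate $\log t/t$, which no estimator can improve. For $p_t=\lceil\log^\alpha t\rceil$, conditional noise moments of order $\nu$ guarantee the stochastic error $O(p_t/t)$ if and only if $\nu>2+2/\alpha$.

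## I. Introduction

Regression models with infinitely many coefficients describe systems whose order or structure cannot be fixed in advance. They are usually identified by fitting the first $p_t$ coefficients to $t$ observations and letting $p_t$ grow. In control applications the regressors are produced by feedback, and the observations may be spread over a network. One therefore wants error bounds that hold along almost every trajectory, without independence or stationarity.

For one agent and a fixed dimension, the basic result is due to Lai and Wei [2]. Growing dimensions were treated with double-array martingale estimates in [3], [4], and Dai and Guo [5] considered saturated observations. Recently, Liu, Wang and Mu [6] obtained a stochastic error of order $p_t/t$ for stable ARX($\infty$) systems with noise moments of any order above two. Their result holds in probability, and they leave almost sure rates under such moments open.

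For networks, Xie, Zhang and Guo [7] extended the Lai–Wei theorem to a diffusion least squares algorithm. Gan, Xie, Liu and Zhang [1] then allowed infinitely many parameters. They assume weight-balanced, uniformly jointly connected graphs and a noise envelope $\|w_{k,i}\|^2=o(d(k))$. For $p_t=O(\log^\alpha t)$, their main theorem [1, Theorem 5.1] bounds the squared error by

$$
O\left(\frac{p_t\log r_t+s_t+o([d(t)\log\log t]^2)}{\lambda_{\min}(t)}+\bar\gamma(p_t)\right)\quad\text{a.s.}\tag{1}
$$

Here $r_t$ is the regressor energy, $\lambda_{\min}(t)$ is the smallest eigenvalue of the pooled information matrix, and $s_t$ and $\bar\gamma$ measure truncation. Gan and Liu [8] later gave a fully online version on a fixed balanced graph, under noise moments of order above two.

The bound (1) has two losses. It contains the factor $\log r_t$ even for well-conditioned data. It also contains the square of the noise envelope. For i.i.d. noise without a fourth moment, it therefore does not give consistency even when $\lambda_{\min}(t)$ is of order $t$.

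Self-normalized inequalities suggest how to avoid these losses for a single agent. Log-determinant bounds appear in [9] and, in Bernstein form, in [10]. Regularization at the scale of the smallest eigenvalue is used in [11]. Whitehouse, Wu and Ramdas [12] combine a condition number with an iterated logarithm. Zhou and Gu [13], refining an induction of Dani, Hayes and Kakade [14], weight each noise value by the leverage of its regressor. We use these ideas together with the absolute probability sequences and convex comparison functions of Touri and Nedić [15].

Two further difficulties arise here. An agent's accumulated noise is not a martingale, because the network keeps reweighting the past. Moreover, all dimensions must be controlled at once with only a few moments. Our contributions are the following.

- We prove an error bound that is uniform in time and dimension (Theorem 5.1). It implies (1) and holds under weaker assumptions on the noise, the network and the dimension sequence.
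- We remove the noise envelope and replace $\log r_t$ by the logarithm of a condition number (Theorems 5.2 and 5.3). As a consequence we obtain almost sure rates for ARX($\infty$) systems under the assumptions of [6] (Corollary 5.1).
- We show that the resulting rate $\log t/t$ is optimal among all estimators, and that our moment threshold is exact for the algorithm (Theorems 5.4 and 5.5).

Section II describes the model and Section III the algorithm. Section IV states the assumptions and lemmas, Section V gives the main results, and Section VI concludes. The lemmas of Section IV are proved in the appendices.

## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The latter dominates the spectral norm used in [1]. Symmetric matrices are compared in the semidefinite order. Constants in $O(\cdot)$ may depend on the sample path, but not on the time, the dimension or the agent. We use the following standard facts.

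**Lemma 2.1.** Let $M$ be positive definite.

(i) The function $\operatorname{tr}(S^\top M^{-1}S)=\max_U\operatorname{tr}(2U^\top S-U^\top MU)$ is jointly convex in $(S,M)$. The function $\log\det M$ is concave and increasing.

(ii) If $b=(1+x^\top M^{-1}x)^{-1}$, then
$$(M+xx^\top)^{-1}=M^{-1}-bM^{-1}xx^\top M^{-1},\qquad \det(M+xx^\top)=b^{-1}\det M,$$
and $x^\top(M+xx^\top)^{-1}x=1-b$.

(iii) If $M_q$ is the leading $q\times q$ block of $M$ and $\det M_0=1$, then
$$\det M_q/\det M_{q-1}=\min\{v^\top M_qv:\ v\in\mathbb R^q,\ v_q=1\}.$$

### B. Graph theory

Communication among $n$ agents at time $k\ge0$ is described by a row-stochastic matrix $\mathcal A_k=(a^{(k)}_{ij})$. Agent $i$ receives from agent $j$ when $a^{(k)}_{ij}>0$. The entries of $\mathcal A(l,k)=\mathcal A_l\cdots\mathcal A_k$ are denoted by $a^{(l,k)}_{ij}$. We call the sequence:

- *weight-balanced* if every $\mathcal A_k$ is doubly stochastic;
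- *$\delta$-nondegenerate* if all diagonal entries and all nonzero entries are at least $\delta>0$;
- *$L$-jointly connected* if, for every $s\ge1$, the union of the graphs at times $sL,\dots,(s+1)L-1$ is strongly connected.

### C. Observation model

Agent $i$ observes

$$
y_{k+1,i}^\top=\varphi_{k,i}^\top\Theta+w_{k+1,i}^\top,\qquad k\ge0,\tag{2}
$$

where $y_{k+1,i},w_{k+1,i}\in\mathbb R^m$. The regressor $\varphi_{k,i}$ has coordinates $\varphi^{[q]}_{k,i}$ and the unknown matrix $\Theta$ has rows $\Theta^{[q]}$, $q\ge1$. We assume that $\|\Theta\|<\infty$ and that the series in (2) converges.

For $p\ge1$, let $x_{k,i}=x_{k,i}(p)$ consist of the first $p$ coordinates of $\varphi_{k,i}$, and let $\Theta(p)$ consist of the first $p$ rows of $\Theta$. Then

$$
y_{k+1,i}^\top=x_{k,i}^\top\Theta(p)+\epsilon_{k,i}^\top(p)+w_{k+1,i}^\top,\qquad \epsilon^\top_{k,i}(p)=\sum_{q>p}\varphi^{[q]}_{k,i}\Theta^{[q]}.\tag{3}
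$$

**Example 2.1.** The scalar ARX($\infty$) system
$$y_{k+1,i}=\sum_{q\ge1}(A_qy_{k+1-q,i}+B_qu_{k+1-q,i})+w_{k+1,i},$$
with all signals zero at times $k\le0$, has the form (2) with $\varphi_{k,i}=(y_{k,i},u_{k,i},y_{k-1,i},u_{k-1,i},\dots)^\top$.

## III. Distributed estimation algorithm

We study the algorithm of [1], written for an arbitrary dimension $p$. The same weights $\mathcal A_k$ are used for every $p$.

**Algorithm 1.** Start from $P_{0,i}=\beta I_p$, with $\beta>0$, and $\Theta_{0,i}=0$. For $k=0,\dots,t-1$, each agent performs two steps.

*Step 1 (adaptation).*
$$\bar P_{k+1,i}^{-1}=P_{k,i}^{-1}+x_{k,i}x_{k,i}^\top,\qquad \bar\Theta_{k+1,i}=\Theta_{k,i}+\bar P_{k+1,i}x_{k,i}(y_{k+1,i}^\top-x_{k,i}^\top\Theta_{k,i}).$$

*Step 2 (combination).*
$$P_{k+1,i}^{-1}=\sum_ja^{(k)}_{ij}\bar P_{k+1,j}^{-1},\qquad \Theta_{k+1,i}=P_{k+1,i}\sum_ja^{(k)}_{ij}\bar P_{k+1,j}^{-1}\bar\Theta_{k+1,j}.$$

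The output $\hat\Theta_{t,i}(p)$ is $\Theta_{t,i}$ followed by zero rows.

To derive the error equation, set $G_{0,i}=0$, $S_{0,i}=0$ and

$$
\begin{gathered}
\bar G_{k+1,j}=G_{k,j}+x_{k,j}x_{k,j}^\top,\qquad \bar S_{k+1,j}=S_{k,j}+x_{k,j}w_{k+1,j}^\top,\\
(S_{k+1,i},G_{k+1,i})=\sum_ja^{(k)}_{ij}(\bar S_{k+1,j},\bar G_{k+1,j}).
\end{gathered}\tag{4}
$$

By induction, $P_{t,i}^{-1}=\beta^{-1}I+G_{t,i}$ and
$$G_{t,i}=\sum_j\sum_{k<t}a^{(t-1,k)}_{ij}x_{k,j}x_{k,j}^\top,\qquad P_{t,i}^{-1}\Theta_{t,i}=\sum_j\sum_{k<t}a^{(t-1,k)}_{ij}x_{k,j}y_{k+1,j}^\top .$$
Substituting (3) gives

$$
\Theta_{t,i}-\Theta(p)=P_{t,i}\big(S_{t,i}+E_{t,i}-\beta^{-1}\Theta(p)\big),\qquad E_{t,i}=\sum_j\sum_{k<t}a^{(t-1,k)}_{ij}x_{k,j}\epsilon_{k,j}^\top(p).\tag{5}
$$

The pooled information matrix, the energy and the truncation errors are

$$H_t(p)=\sum_j\sum_{k<t}x_{k,j}x_{k,j}^\top,\qquad r_t(p)=e+\operatorname{tr}H_t(p),\qquad s_t(p)=\sum_j\sum_{k<t}\|\epsilon_{k,j}(p)\|^2,$$

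$$\gamma(p)=\sum_{q>p}\|\Theta^{[q]}\|^2\ \le\ \bar\gamma(p)=\Big(\sum_{q>p}\|\Theta^{[q]}\|\Big)^2 .$$

Note that $G_{k,j}\le H_t(p)$ for $k\le t$. The leverage of a regressor at scale $\mu>0$ is
$$h_{k,j}(\mu)=x_{k,j}^\top(\mu I+\bar G_{k+1,j})^{-1}x_{k,j}\le\min\{1,\|x_{k,j}\|^2/\mu\}.$$
It is nonincreasing in $\mu$.

The following quantities depend on $(t,p,i)$, which we suppress:

$$
\begin{aligned}
\lambda&=\lambda_{\min}(P_{t,i}^{-1}),& \kappa&=e+\frac{r_t(p)}{p\lambda},& D&=\log\det\big(I+H_t(p)/\lambda\big),\\
N&=p\log r_t(p),& \ell&=1+\log N,& J&=\max_{k<t,\ j}\ \min\{1,\ell\,h_{k,j}(\lambda)\}\,\|w_{k+1,j}\|^2.
\end{aligned}
$$

The number $\kappa$ compares the average eigenvalue of the pooled information with the agent's smallest eigenvalue. The arithmetic–geometric mean inequality and $\lambda\ge1/\beta$ give

$$
D\le p\log\kappa=O(N).\tag{6}
$$

## IV. Preliminary

### A. Assumptions

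Let $\{\mathscr F_k\}$ be a filtration.

**Assumption 4.1.** Each $\mathcal A_k$ is $\mathscr F_{k+1}$-measurable. There are a constant $\rho>0$ and $\mathscr F_k$-measurable probability vectors $\pi_k$ such that $\pi_{k+1}^\top\mathcal A_k=\pi_k^\top$ and $\pi_{k,i}\ge\rho$ for all $k$ and $i$.

For $\nu\ge2$, we say that condition $(\mathrm M_\nu)$ holds if $\sup_k\mathbb E[\|w_{k+1,i}\|^\nu\mid\mathscr F_k]<\infty$ a.s. for every $i$.

**Assumption 4.2.** Each $\varphi_{k,i}$ is $\mathscr F_k$-measurable, each $\{w_{k,i},\mathscr F_k\}$ is a martingale difference sequence, and $(\mathrm M_2)$ holds.

**Remark 4.1.** Assumption 4.2 is the noise assumption of [1] without its envelope. The noises of different agents may be arbitrarily correlated.

The measurability of $\pi_k$ in Assumption 4.1 cannot be dropped. Take two agents, one scalar parameter, unit regressors and i.i.d. standard normal noise. Let both agents give weight $2/3$ to the agent with the larger current observation and $1/3$ to the other. The error then converges to $\frac13\mathbb E\max\{w_{1,1},w_{1,2}\}>0$.

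### B. Key Lemmas

The first lemma shows that either half of the graph assumption in [1] is sufficient by itself.

**Lemma 4.1.** (i) Assumption 4.1 holds if the matrices $\mathcal A_k$ are $\mathscr F_{k+1}$-measurable and weight-balanced.

(ii) It also holds if they are deterministic, $\delta$-nondegenerate and $L$-jointly connected. In this case, for $t\ge nL$,

$$
\lambda\ge\delta^{nL}\lambda_{\min}\big(\beta^{-1}I+H_{t-nL+1}(p)\big).\tag{7}
$$

For fixed $p$ and $\mu$, define
$$V(S,G)=\operatorname{tr}\big(S^\top(\mu I+G)^{-1}S\big),\qquad V_{k,j}=V(S_{k,j},G_{k,j}),\qquad \Delta_{k,j}=V(\bar S_{k+1,j},\bar G_{k+1,j})-V_{k,j}.$$
The next lemma gives an exponential bound for the whole network, valid until the first large increment.

**Lemma 4.2.** Let Assumptions 4.1 and 4.2 hold, with $\mathbb E[\|w_{k+1,j}\|^2\mid\mathscr F_k]\le\sigma^2$ for a constant $\sigma>0$. Fix $p$, $\mu>0$, $c\ge16\sigma^2$ and $z>0$. With probability at least $1-\rho^{-1}e^{-z}$, the following implication holds for all $t\ge0$ and all $i$:

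$$
\Delta_{k,j}\le c\ \text{ for all }k<t\text{ and all }j\quad\Longrightarrow\quad V_{t,i}\le3\sigma^2\log\det(I+G_{t,i}/\mu)+cz.\tag{8}
$$

Moreover, with $h=h_{k,j}(\mu)$ and $w=w_{k+1,j}$, every sample path satisfies

$$
\Delta_{k,j}\le\min\Big\{\|w\|^2,\ 2\sqrt{hV_{k,j}}\,\|w\|+h\|w\|^2\Big\}.\tag{9}
$$

A union bound over dimensions is too costly when the noise has few moments. The third lemma avoids it by splitting the leverage among the coordinates.

**Lemma 4.3.** Under Assumptions 4.1, 4.2 and $(\mathrm M_\nu)$, for every $\varepsilon>0$, almost surely and uniformly in $t$ and $p$,
$$\sum_j\sum_{k<t}h_{k,j}(1/\beta)\,\|w_{k+1,j}\|^\nu=O(N^{1+\varepsilon}).$$

These two lemmas control the noise term in (5).

**Lemma 4.4.** Under Assumptions 4.1 and 4.2, almost surely and uniformly in $t$, $p$ and $i$,
$$\operatorname{tr}(S_{t,i}^\top P_{t,i}S_{t,i})=O\big(D+\ell(1+J)\big).$$

## V. Main Results

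### A. Parameter convergence

**Theorem 5.1.** Under Assumptions 4.1 and 4.2, there is an almost surely finite random variable $C$ such that, simultaneously for all $t\ge1$, all $p\ge1$ and all agents $i$,

$$
\|\hat\Theta_{t,i}(p)-\Theta\|^2\le\frac{C\,[D+\ell(1+J)]+3s_t(p)}{\lambda}+\gamma(p).\tag{10}
$$

*Proof.* Let $X$ and $Y$ have rows $(a^{(t-1,k)}_{ij})^{1/2}x_{k,j}^\top$ and $(a^{(t-1,k)}_{ij})^{1/2}\epsilon_{k,j}^\top(p)$, indexed by the pairs $(k,j)$ with $k<t$. Then $G_{t,i}=X^\top X$, $E_{t,i}=X^\top Y$ and $XP_{t,i}X^\top\le I$. Hence
$$\operatorname{tr}(E_{t,i}^\top P_{t,i}E_{t,i})\le\|Y\|^2\le s_t(p).$$
Since $P_{t,i}^2\le P_{t,i}/\lambda$ and $P_{t,i}\le\beta I$, equation (5) yields
$$\|\Theta_{t,i}-\Theta(p)\|^2\le\frac3\lambda\Big[\operatorname{tr}(S_{t,i}^\top P_{t,i}S_{t,i})+s_t(p)+\beta^{-1}\|\Theta\|^2\Big].$$
Apply Lemma 4.4, and use $\ell\ge1$ to absorb the last term. The omitted rows of $\Theta$ contribute exactly $\gamma(p)$. ∎

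**Remark 5.1.** Because (10) is uniform in $p$, each agent may choose its dimension from the data, with no restriction on growth or monotonicity. Nonzero initial estimates add only $O(\max_j\|\Theta_{0,j}\|^2/\lambda)$.

The proof uses no property of the residuals in (3). It therefore also covers the online algorithm of [8], which is Algorithm 1 applied to the regressors $\varphi_{k,j}^{[q]}\mathbf 1\{q\le p_k\}$. In that case all matrices are formed from these regressors, and $s_t$ becomes $\sum_j\sum_{k<t}\|\epsilon_{k,j}(p_k)\|^2$.

We now eliminate $J$ under the usual noise conditions.

**Theorem 5.2.** Let Assumptions 4.1 and 4.2 hold. The following statements hold almost surely.

(i) If $\|w_{k,j}\|^2=o(d(k))$ for all $j$, with $d$ positive and nondecreasing, then, uniformly in $p$ and $i$ as $t\to\infty$,
$$\|\hat\Theta_{t,i}(p)-\Theta\|^2=O\left(\frac{D+\ell+o(\ell\,d(t))+s_t(p)}{\lambda}+\gamma(p)\right).$$

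(ii) If $(\mathrm M_\nu)$ holds with $\nu\ge2$, then for every $a>2/\nu$, uniformly in $t$, $p$ and $i$,

$$
\|\hat\Theta_{t,i}(p)-\Theta\|^2=O\left(\frac{D+[p\log r_t(p)]^a+s_t(p)}{\lambda}+\gamma(p)\right).\tag{11}
$$

(iii) Let $p=p_t$ satisfy $\log r_t(p_t)=O(\log t)$, and suppose that one of the following conditions holds:

- (a) $\log^\alpha t=O(p_t)$ for some $\alpha>0$, and $(\mathrm M_\nu)$ holds with $\nu>2+2/\alpha$;
- (b) $\log^\alpha t=O(p_t)$ for some $\alpha>1$, and $\|w_{k,j}\|^2=O(\log k)$ for all $j$.

Then

$$
\|\hat\Theta_{t,i}(p_t)-\Theta\|^2=O\left(\frac{p_t\log\kappa+s_t(p_t)}{\lambda}+\gamma(p_t)\right).\tag{12}
$$

*Proof.* (i) We have $J\le\max_{k\le t,j}\|w_{k,j}\|^2=O(1)+o(d(t))$.

(ii) Use $\min\{1,y\}\le y^{2/\nu}$, the inequality $h_{k,j}(\lambda)\le h_{k,j}(1/\beta)$ and Lemma 4.3. They give
$$J\le\max_{k<t,j}\big(\ell\,h_{k,j}(1/\beta)\|w_{k+1,j}\|^\nu\big)^{2/\nu}=O\big((\ell N^{1+\varepsilon})^{2/\nu}\big).$$
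Choosing $2(1+\varepsilon)/\nu<a$, we obtain $\ell(1+J)=O(N^a)$.

(iii) In both cases $N=O(p_t^{1+1/\alpha})$. Under (a), take $a=\alpha/(1+\alpha)>2/\nu$ in (ii), so that $N^a=O(p_t)$. Under (b), $\ell(1+J)=O(p_t^{1/\alpha}\log p_t)=O(p_t)$. Now use (6) and $\log\kappa\ge1$. ∎

**Remark 5.2.** We compare these bounds with those of [1].

(i) In [1], $\lambda_{\min}(t)=\lambda_{\min}(\beta^{-1}I+H_{t-nL-1}(p_t))$. Under the assumptions there, (7) gives $\lambda\ge\delta^{nL}\lambda_{\min}(t)$. Also, $D+\ell^2=O(N)$ and $o(\ell d(t))\le\ell^2+o(d(t)^2)$. Thus Theorem 5.2(i) implies (1) without its factor $\log\log t$, and for every sequence $p_t$. Our additive constant $e$ in $r_t$, where [1] has $1$, is immaterial unless all the regressors used vanish.

(ii) If $\nu>2$, we may take $a=1$ in (11). The envelope term of (1) then disappears altogether.

(iii) The rate $p_t\log t/\lambda_{\min}(t)$ in [1, Theorem 5.3] assumes condition (b), geometric decay of $\Theta$, and energy $O(t^b)$ uniformly over the coordinates. Under those hypotheses $s_t(p_t)+\lambda\gamma(p_t)=O(1)$. Hence (12) replaces the factor $\log t$ by $\log(e+t^b/\lambda_{\min}(t))$.

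We next specialize to persistent excitation, by which we mean that almost surely

$$
\liminf_{t\to\infty}\frac{\lambda}{t}>0\ \text{ for }p=p_t\text{ and every }i,\qquad \sup_{q\ge1}\sum_j\sum_{k<t}|\varphi_{k,j}^{[q]}|^2=O(t).\tag{13}
$$

For the networks of Lemma 4.1(ii), the first condition follows from $\liminf\lambda_{\min}(t)/t>0$. No individual agent needs sufficiently exciting data.

**Theorem 5.3.** Let Assumptions 4.1, 4.2 and (13) hold, with $p_t\le t$ for all large $t$. Assume condition (a) or (b) of Theorem 5.2, or

- (c) $\sup_{k,j,q}\mathbb E\|\varphi_{k,j}^{[q]}w_{k+1,j}\|^\nu<\infty$ for some $\nu>2$.

Then

$$
\|\hat\Theta_{t,i}(p_t)-\Theta\|^2=O\left(\frac{p_t+\log\log t}{t}+\bar\gamma(p_t)\right)\quad\text{a.s.}\tag{14}
$$

In particular, suppose that $\|\Theta^{[q]}\|=O(\tau^q)$ with $0<\tau<1$, and that $p_t=\lceil K\log t\rceil$ with $2K\log(1/\tau)\ge1$. If (c) holds, or if $(\mathrm M_\nu)$ holds with $\nu>4$, then

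$$
\|\hat\Theta_{t,i}(p_t)-\Theta\|^2=O(\log t/t)\quad\text{a.s.}\tag{15}
$$

*Proof.* By (13), $r_t(p_t)=O(tp_t)$ and $\kappa=O(1)$. Minkowski's inequality gives
$$s_t(p)^{1/2}\le\sum_{q>p}\|\Theta^{[q]}\|\Big(\sum_j\sum_{k<t}|\varphi^{[q]}_{k,j}|^2\Big)^{1/2},$$
so $s_t(p)=O(t\bar\gamma(p))$. Under (a) or (b), (14) now follows from (12).

Assume (c), and fix $\eta\in(2/\nu,1)$. By Minkowski's inequality, the variables $p^{-1}\|x_{k,j}(p)\|^2\|w_{k+1,j}\|^2$ are bounded in $L^{\nu/2}$, uniformly in $k,j,p$. For powers of two $Q\le T$, Markov's inequality therefore gives
$$\mathbb P\Big(\max_{k<T,j}\|x_{k,j}(Q)\|^2\|w_{k+1,j}\|^2>QT^\eta\Big)\le C_0T^{1-\eta\nu/2},$$
with $C_0$ deterministic. These probabilities are summable over the pairs $(Q,T)$.

Apply the Borel–Cantelli lemma, and round $p_t$ and $t$ up to powers of two. Since $h_{k,j}(\lambda)\le\|x_{k,j}\|^2/\lambda$ and $\ell=O(\log t)$, we get
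$$\ell J=O(\ell^2p_tt^{\eta-1})=o(p_t).$$
Also $D=O(p_t)$ and $\ell=O(p_t+\log\log t)$. Thus (10) gives (14).

For (15), note that $\bar\gamma(p_t)=O(1/t)$, and that $\nu>4$ gives (a) with $\alpha=1$. ∎

**Remark 5.3.** Very little communication is needed. Let $\mathcal A_k=I$ except when $k$ is a power of two. At those times, use a fixed doubly stochastic matrix with positive diagonal and a strongly connected graph. Lemma 4.1(i) applies. For large $t$, the weights $a_{ij}^{(t-1,k)}$ with $k<2^{-n-1}t$ are bounded below by a positive constant. If the pooled data from those times have smallest eigenvalue of order $t$ in dimension $p_t$, the first condition in (13) holds with only $O(\log t)$ rounds of communication.

For Example 2.1, condition (13) can be verified. Write $A$ and $B$ for the power series in the backward shift with coefficients $A_q$ and $B_q$. The system assumptions below are those of [6].

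**Corollary 5.1.** In Example 2.1, let the network be as in Lemma 4.1(ii), and let $u_{k,i}=-\mathsf Ky_{k,i}+\mathsf R\zeta_{k,i}$ for causal filters $\mathsf K$ and $\mathsf R$. Assume the following.

- The series $A$, $B$, $\mathsf K$, $\mathsf R$ and $(1-A+B\mathsf K)^{-1}$ have absolutely summable coefficients, and $\mathsf R$ has no zero on the unit circle.
- For each $i$, the sequences $w_{k,i}$ and $\zeta_{k,i}$ are conditionally uncorrelated martingale differences. The conditional variance of the first is a positive constant, and that of the second is at least a positive constant.
- Their conditional moments of some order $\nu>2$ are bounded by a constant.

Then (14) holds for every deterministic sequence of even dimensions with $p_t^2\log t=o(t)$.

*Proof.* The signals $y_{k,i}$ and $u_{k,i}$ are obtained from $(w_{k,i},\zeta_{k,i})$ by absolutely summable causal filters. Their $\nu$-th moments are therefore bounded, and conditioning on $\mathscr F_k$ gives (c). The martingale strong law gives $\sum_{k<t}(w_{k,i}^2+\zeta_{k,i}^2)=O(t)$. Young's convolution inequality then gives the second condition in (13).

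For the first condition we use [6, Appendix A.1, inequality (6)]. Under the stated assumptions, it provides constants $c_1,c_2,c_3>0$ such that
$$\mathbb P\big(v^\top H_t(p)v\le c_1t\big)\le e^{-c_2t/p}$$
for all even $p$, all unit vectors $v$ and all $t\ge c_3p$. It is proved there for one agent, and adding agents only increases $H_t(p)$.

Apply this inequality to $H_{t-nL+1}(p_t)$ on a $t^{-2}$-net of the unit sphere with at most $(3t^2)^{p_t}$ points. Since $p_t^2\log t=o(t)$, the union bounds are summable in $t$. Passing from the net to the sphere costs at most $2t^{-2}r_t(p_t)=o(1)$. The Borel–Cantelli lemma and (7) give the first condition in (13), and Theorem 5.3 applies. ∎

For $n=1$, this gives almost sure rates under the moment assumptions of [6]. Our truncation term is $\bar\gamma$, whereas their bound in probability has $\gamma$. For geometrically decaying coefficients and logarithmic dimension, both give the rate $\log t/t$.

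### B. Optimality analysis

Two terms in our bounds are necessary for classical reasons. The law of the iterated logarithm for a sample mean requires the term $\log\log t$ in (14). The inconsistency example in [2] shows that $D$ cannot be replaced by $p$ for ill-conditioned adaptive data; see also [16].

We next show that (15) is optimal, even for an estimator that sees all the data. The order $\log t/t$ is familiar from risk bounds for autoregressions with geometrically decaying coefficients [17]. The following Bayesian volume argument gives a pathwise lower bound under arbitrary feedback.

**Theorem 5.4.** Let $m=1$ and $0<\tau<1$. Let the noises $w_{k,i}\sim\mathcal N(0,1)$, the coefficients $\Theta^{[q]}\sim\mathcal N(0,\tau^{2q})$ and an auxiliary random element $\chi$ be mutually independent. Put $\mathscr Y_t=\sigma(\chi,\ y_{k,j}:1\le k\le t,\ 1\le j\le n)$. Suppose that each $\varphi_{k,i}$ is a $\mathscr Y_k$-measurable bounded sequence. Then every sequence of $\mathscr Y_t$-measurable estimators $T_t$ satisfies
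$$\liminf_{t\to\infty}\frac{t}{\log t}\,\|T_t-\Theta\|^2>0$$
almost surely on the event that the second condition in (13) holds.

*Proof.* Put $c=1/(2\log(1/\tau))$ and $p=\lfloor c\log t\rfloor$, so that $\tau^{-2q}\le t$ for $q\le p$. The regressors are functions of $\chi$ and earlier observations. Bayes' formula therefore shows that, given $\mathscr Y_t$ and $(\Theta^{[q]})_{q>p}$, the vector $\Theta(p)$ is Gaussian with precision matrix
$$Q=H_t(p)+\operatorname{diag}(\tau^{-2},\dots,\tau^{-2p}).$$

Its density is at most $(2\pi)^{-p/2}(\det Q)^{1/2}\le(\operatorname{tr}Q/(2\pi p))^{p/2}$. A ball of radius $R$ in $\mathbb R^p$ has volume at most $(2\pi eR^2/p)^{p/2}$. Taking $\eta=e^{-1-4/c}$, we obtain
$$\mathbb P\big(\|T_t-\Theta\|^2\le\eta p^2/\operatorname{tr}Q\big)\le(e\eta)^{p/2}=e^{-2p/c}\le e^{2/c}t^{-2}.$$
By the Borel–Cantelli lemma, $\|T_t-\Theta\|^2>\eta p^2/\operatorname{tr}Q$ for all large $t$. On the stated event, $\operatorname{tr}Q=O(pt)$, and the claim follows. ∎

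Almost every $\Theta$ in this theorem satisfies $|\Theta^{[q]}|=O(\tau_1^q)$ for each $\tau_1>\tau$. Thus the lower bound concerns the same parameter class as (15).

Finally, the moment thresholds cannot be lowered for Algorithm 1, even at the endpoint.

**Theorem 5.5.** Let $\alpha>0$, $\nu\ge2$ and $p_t=\lceil\log^\alpha t\rceil$. There is a model with $n=m=1$, $\Theta=0$, deterministic regressors satisfying (13), and independent symmetric noise with $\mathbb E|w_k|^\nu\le1$, such that
$$\limsup_{t\to\infty}\frac{t\,\|\hat\Theta_{t,1}(p_t)-\Theta\|^2}{(p_t\log t)^{2/\nu}}=\infty\quad\text{a.s.}$$
Consequently, for this $p_t$, conditions (13) and $(\mathrm M_\nu)$ guarantee (14) if and only if $\nu>2+2/\alpha$. Moreover, (11) fails in general for $a=2/\nu$.

*Proof.* Let $M_s=(s^{1+\alpha}\log s)^{1/\nu}$, and let $\mathbf e_q$ be the $q$-th coordinate vector. Consider all integers $s\ge s_0$, where $s_0$ is so large that $M_s\ge1$ and $p_{2^{s+2}}\le2^s$ for these $s$. For $1\le q\le p_{2^{s+2}}$, put
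$$\varphi_{2^s+q-1}=2^{s/2}\mathbf e_q .$$
Let $w_{2^s+q}$ take each of the values $\pm M_s$ with probability $M_s^{-\nu}/2$, and the value $0$ otherwise. These variables are independent. All other regressors and noises vanish.

The matrices $H_t(p)$ are diagonal, with entries at most $2t$. For $2^{s+1}\le t<2^{s+2}$, the first $p_t$ entries are at least $2^s\ge t/4$. Hence (13) holds.

We have $\sum_sp_{2^s}M_s^{-\nu}=\infty$. By the second Borel–Cantelli lemma, for infinitely many $s$ there is a $q\le p_{2^s}$ with $|w_{2^s+q}|=M_s$. The $q$-th coordinate of $S_{t,1}$ then changes by $2^{s/2}M_s$ in absolute value between $t=2^s$ and $t=2^{s+1}$. At one of these two times, its square is at least $tM_s^2/8$.

The estimate divides this coordinate by a number no larger than $\beta^{-1}+2t$, which is at most $3t$ for large $t$. At that time, therefore,
$$t\,\|\hat\Theta_{t,1}(p_t)\|^2\ge M_s^2/72.$$
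The ratio $M_s^2/(p_t\log t)^{2/\nu}$ is of order $(\log s)^{2/\nu}$, which proves the first claim.

If $\nu\le2+2/\alpha$, then $p_t+\log\log t=O((p_t\log t)^{2/\nu})$, so (14) fails. The converse is Theorem 5.3. For any given $\nu$, choose $\alpha$ with $\nu\le2+2/\alpha$. In the example $D=O(p_t)$ and $N=O(p_t\log t)$, so (11) fails for $a=2/\nu$. ∎

## VI. Concluding Remarks

We proved an almost sure error bound for distributed least squares that is uniform in the truncation dimension and needs only bounded conditional noise variances. It contains the convergence theorem of [1]. Under persistent excitation and the stated moment conditions, it gives the optimal rate for geometrically decaying parameters. We have not optimized the constants or treated prediction regret. It would also be useful to know whether a robust version of the algorithm can attain (14) below the moment threshold of Theorem 5.5.

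## Appendix A. Proof of Lemma 4.1

For (i), take $\pi_k=n^{-1}\mathbf 1$.

For (ii), each interval $[k,k+nL)$ contains at least $n-1$ of the blocks $[sL,(s+1)L)$ with $s\ge1$. Fix $j$. The set $\{i:a_{ij}^{(l,k)}>0\}$ contains $j$ and does not shrink as $l$ grows, because the diagonals are positive. During each block it gains a vertex, unless it already contains all of them.

Thus every entry of $\mathcal A(k+nL-1,k)$ is positive, and hence at least $\delta^{nL}$. Left multiplication by a row-stochastic matrix preserves this lower bound. So $a_{ij}^{(t-1,k)}\ge\delta^{nL}$ for $k\le t-nL$, which proves (7).

By a diagonal argument, there is a subsequence of $l$ along which $n^{-1}\mathbf 1^\top\mathcal A(l,k)$ converges for every $k$. The limits $\pi_k^\top$ satisfy Assumption 4.1 with $\rho=\delta^{nL}$. ∎

## Appendix B. Proof of Lemma 4.2

*1) One adaptation step.* Drop the indices $k,j$, and put
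$$M=\mu I+G,\qquad b=(1+x^\top M^{-1}x)^{-1}=1-h,\qquad \eta=S^\top M^{-1}x.$$
These quantities are $\mathscr F_k$-measurable. Lemma 2.1(ii) gives

$$
\Delta=-b\|\eta\|^2+2b\,\eta^\top w+h\|w\|^2=\|w\|^2-b\|w-\eta\|^2.\tag{16}
$$

By the Cauchy–Schwarz inequality, $b^2\|\eta\|^2\le b^2V\,x^\top M^{-1}x\le hV$. This proves (9).

*2) A conditional inequality.* Let $f(y)=e^y$ for $y\le1$ and $f(y)=ey$ for $y>1$. Then $f>0$, $0\le f'\le e$, and $f'$ is $e$-Lipschitz. Write $\mathbb E_k$ for expectation given $\mathscr F_k$, and put
$$a=b\|\eta\|^2/c,\qquad \xi=2b\,\eta^\top w/c.$$
Then $\mathbb E_k\xi=0$ and $\mathbb E_k\xi^2\le4a\sigma^2/c\le a/4$.

If $a\le1$, Taylor's formula and $e^{-a}\le1-a/2$ give
$$\mathbb E_kf(\xi-a)\le e^{-a}+ea/8\le1.$$
If $a>1$, we use $(\xi-a/2)_+\le\xi^2/(2a)$ to obtain
$$\mathbb E_kf(\xi-a)\le f(-a/2)+e\,\mathbb E_k(\xi-a/2)_+\le e^{-1/2}+e/8<1.$$
By (16), $\Delta/c=\xi-a+h\|w\|^2/c$. Since $f'\le e$, in both cases

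$$
\mathbb E_k\big[e^{\Delta/c}\mathbf 1\{\Delta\le c\}\big]\le\mathbb E_kf(\Delta/c)\le1+e\sigma^2h/c\le e^{3\sigma^2h/c}.\tag{17}
$$

*3) The network supermartingale.* By Lemma 2.1(i), the function
$$F(S,G)=\exp\left\{\frac{V(S,G)-3\sigma^2\log\det(I+G/\mu)}{c}\right\}$$
is jointly convex. Let $\iota_t$ be the indicator of the premise of (8), and set
$$Z_t=\iota_t\sum_i\pi_{t,i}F(S_{t,i},G_{t,i}).$$
This process is adapted, and $Z_0=1$.

An adaptation step increases the log-determinant by $-\log(1-h)\ge h$. Hence convexity, (4) and $\pi_{k+1}^\top\mathcal A_k=\pi_k^\top$ give

$$
\begin{aligned}
Z_{k+1}&\le\iota_{k+1}\sum_j\pi_{k,j}F(\bar S_{k+1,j},\bar G_{k+1,j})\\
&\le\iota_k\sum_j\pi_{k,j}F(S_{k,j},G_{k,j})\,e^{-3\sigma^2h_{k,j}(\mu)/c}\,e^{\Delta_{k,j}/c}\,\mathbf 1\{\Delta_{k,j}\le c\}.
\end{aligned}
$$

By (17), $Z_t$ is a nonnegative supermartingale. Ville's inequality gives $\mathbb P(\sup_tZ_t>\rho e^z)\le\rho^{-1}e^{-z}$. Outside this event, $\pi_{t,i}\ge\rho$ implies $\iota_tF(S_{t,i},G_{t,i})\le e^z$ for all $t$ and $i$. This is (8). ∎

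## Appendix C. Proof of Lemma 4.3

*1) Localization.* For a positive integer $M$, replace $w_{k+1,j}$ by
$$w_{k+1,j}\,\mathbf 1\{\mathbb E_k\|w_{k+1,j}\|^\nu\le M\},$$
keeping the regressors and weights. The statement does not involve (2), and the new noise is still a martingale difference sequence. It agrees with the old noise on events whose union over $M$ has probability one. We may therefore assume $\mathbb E_k\|w_{k+1,j}\|^\nu\le M$.

*2) Splitting the leverage.* The matrices $G_{k,j}$ for different dimensions are leading blocks of one another. For $G\ge0$ with leading $q\times q$ block $G_q$, put
$$g_q(G)=\log\min\{v^\top(I+\beta G_q)v:\ v\in\mathbb R^q,\ v_q=1\}.$$
This function is nondecreasing. It is concave, being the logarithm of a minimum of positive affine functions. Also $g_q(0)=0$ and $g_q(G)\le\log(1+\beta G_{qq})$.

Define
$$u_{k,j}(q)=g_q(\bar G_{k+1,j})-g_q(G_{k,j})\ge0,\qquad U_t(q)=\sum_{k<t}\sum_j\pi_{k,j}u_{k,j}(q).$$
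Both $u_{k,j}(q)$ and $U_{k+1}(q)$ are $\mathscr F_k$-measurable. In dimension $p$, Lemma 2.1(ii) and (iii) give

$$
h_{k,j}(1/\beta)\le\log\frac{\det(I+\beta\bar G_{k+1,j})}{\det(I+\beta G_{k,j})}=\sum_{q\le p}u_{k,j}(q).\tag{18}
$$

By concavity and Assumption 4.1,
$$\sum_i\pi_{k+1,i}\,g_q(G_{k+1,i})\ge\sum_j\pi_{k,j}\big[g_q(G_{k,j})+u_{k,j}(q)\big].$$
Summing over $k<t$ yields

$$
U_t(q)\le\log(1+\beta r_t(p))\qquad(q\le p).\tag{19}
$$

*3) Summation over coordinates.* Consider the random variable
$$\Xi=\sum_{q\ge1}\sum_{k\ge0}\sum_j\frac{\pi_{k,j}\,u_{k,j}(q)\,\|w_{k+1,j}\|^\nu}{q^{1+\varepsilon}(1+U_{k+1}(q))^{1+\varepsilon}}.$$
Comparison with an integral gives
$$\sum_k\frac{U_{k+1}(q)-U_k(q)}{(1+U_{k+1}(q))^{1+\varepsilon}}\le\frac1\varepsilon.$$
Conditioning each term of $\Xi$ on $\mathscr F_k$, we find $\mathbb E\,\Xi\le M\varepsilon^{-1}\sum_qq^{-1-\varepsilon}<\infty$. Thus $\Xi$ is almost surely finite.

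By (18) and (19), for every $t$ and $p$,
$$\sum_j\sum_{k<t}h_{k,j}(1/\beta)\|w_{k+1,j}\|^\nu\le\rho^{-1}\,\Xi\,p^{1+\varepsilon}\big[1+\log(1+\beta r_t(p))\big]^{1+\varepsilon}=O(N^{1+\varepsilon}).$$
This proves the lemma. ∎

## Appendix D. Proof of Lemma 4.4

By the localization in Appendix C, we may assume that $\mathbb E_k\|w_{k+1,j}\|^2\le\sigma^2$ for a constant $\sigma\ge1$.

*1) A common event.* For every triple $(p,u,v)$ of positive integers, apply Lemma 4.2 with
$$\mu_u=2^u/\beta,\qquad c_v=16\sigma^22^v,\qquad z=K_0+2\log(puv).$$
The total failure probability is at most $5\rho^{-1}e^{-K_0}$. Hence, for almost every sample path, there is a positive integer $K_0$ for which all these instances of (8) hold.

Fix such a path on which Lemma 4.3 also holds with $\nu=2$ and $\varepsilon=1$. The constants $C_1,C_2$ below depend on this path, but not on $t,p,i$ or $K$.

*2) Choice of the scales.* Fix $t,p,i$, and choose $u$ with $\lambda<\mu_u\le2\lambda$. Since $1/\beta\le\lambda\le1/\beta+r_t(p)$, we have $1\le u\le C_1\log r_t(p)$.

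For $K\ge1$, let $v$ be the least positive integer such that

$$
c_v\ge3\sigma^2D/\ell+16KJ.\tag{20}
$$

By (6) and Lemma 4.3, $D=O(N)$ and $J=O(\ell N^2)=O(N^3)$. After enlarging $C_1$, this gives $v\le C_1\ell(1+\log K)$. Consequently,
$$K_0+2\log(puv)\le C_2\ell+2\log(1+\log K).$$
Choose $K$ so large that $C_2+2\log(1+\log K)\le K$. This choice does not depend on $t,p,i$. Since $\ell\ge1$, the implication (8) holds with
$$\mu=\mu_u,\qquad c=c_v,\qquad z=K\ell.$$

*3) No large increment occurs before time $t$.* Let $0\le k\le t$, and suppose that $\Delta_{l,j}\le c$ for all $l<k$ and all $j$. This is vacuous for $k=0$. Since $G_{k,j}\le H_t(p)$ and $\mu\ge\lambda$, (8) and (20) give

$$
V_{k,j}\le3\sigma^2D+cz\le2cz\qquad\text{for all }j.\tag{21}
$$

If $k<t$, write $h=h_{k,j}(\mu)$ and $w=w_{k+1,j}$. As $h\le h_{k,j}(\lambda)$, we have
$$\min\{1,zh\}\,\|w\|^2\le KJ\le c/16.$$
If $zh\ge1$, the first bound in (9) gives $\Delta_{k,j}\le c/16$. If $zh<1$, the second bound, (21) and $z\ge1$ give
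$$\Delta_{k,j}\le2\sqrt{2c\,zh\|w\|^2}+h\|w\|^2\le c/\sqrt2+c/16<c.$$
The induction therefore continues to $k=t$, and $V_{t,i}\le2cz$.

*4) Conclusion.* The minimality of $v$ gives $c\le32\sigma^2+6\sigma^2D/\ell+32KJ$. Also,
$$\mu I+G_{t,i}\le2\lambda I+G_{t,i}\le3P_{t,i}^{-1}.$$
Therefore
$$\operatorname{tr}(S_{t,i}^\top P_{t,i}S_{t,i})\le3V_{t,i}\le6K\big(6\sigma^2D+32\sigma^2\ell+32K\ell J\big),$$
which proves the lemma. ∎

## References

[1] D. Gan, S. Xie, Z. Liu and X. Zhang, "Distributed adaptive estimation for stochastic large regression models," arXiv:2604.25468, 2026.

[2] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[3] L. Guo, D. Huang and E. J. Hannan, "On ARX($\infty$) approximation," *J. Multivariate Anal.*, vol. 32, 1990.

[4] D. Huang and L. Guo, "Estimation of nonstationary ARMAX models based on the Hannan–Rissanen method," *Ann. Statist.*, vol. 18, 1990.

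[5] R. Dai and L. Guo, "Estimation and prediction for large models with saturated output observation and general input condition," *Automatica*, 2025.

[6] Z. Liu, D. Wang and B. Mu, "Asymptotic properties of least-squares estimators for ARX($\infty$) models under relaxed noise moment conditions," arXiv:2612.44537.

[7] S. Xie, Y. Zhang and L. Guo, "Convergence of a distributed least squares," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[8] D. Gan and Z. Liu, "Distributed online learning with growing dimensions for stochastic large regression," arXiv:2610.39197, 2026.

[9] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[10] A. Akhavan, A. Shidani, A. Ayoub and D. Janz, "Bernstein-type dimension-free concentration for self-normalised martingales," arXiv:2507.20982, 2025.

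[11] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[12] J. Whitehouse, Z. S. Wu and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," arXiv:2310.09100, 2023.

[13] D. Zhou and Q. Gu, "Computationally efficient horizon-free reinforcement learning for linear mixture MDPs," arXiv:2205.11507, 2022.

[14] V. Dani, T. P. Hayes and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Conference on Learning Theory*, 2008.

[15] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[16] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266, 2021.

[17] A. Goldenshluger and A. Zeevi, "Nonasymptotic bounds for autoregressive time series modeling," *Ann. Statist.*, vol. 29, 2001.
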